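# Resilient Submodular Maximization against Matroid Attackers: The Largest Circuit Determines the Optimal Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** In resilient maximization, a designer selects an independent set of one matroid, and an attacker then removes from it an independent set of a second matroid. Existing guarantees cover special attackers only. For general submodular objectives under matroid constraints, they also decay with the total number of removals, even when each subsystem can lose just one component. We ask which property of the attacker's matroid makes the problem hard. The answer is the size $\ell$ of its largest circuit. Under a cardinality budget, the optimal approximation ratio for monotone submodular objectives is exactly $(1-e^{-\ell})/\ell$. For fixed $\ell$, a deterministic polynomial-time algorithm comes arbitrarily close to this ratio, and exceeding it requires exponentially many function evaluations. Under an arbitrary matroid constraint, a simpler algorithm achieves $1/((1+\kappa_f)\ell)\ge 1/(2\ell)$, where $\kappa_f$ is the curvature of the objective. In particular, against $b$ removals from every block of a partition, the optimal ratio is $\Theta(1/b)$, regardless of the number of blocks.

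## I. Introduction

The failures in a large system can be few at each location and still many in total:

- (*Control*) *Sensor placement*: Where should a budget of sensors go, if one sensor may be disabled at every substation of a grid?
- (*Robotics*) *Team deployment*: How should robots be deployed, if every team may lose two members?
- (*Optimization*) *Data selection*: Which records should be collected, if quotas are set by record type but deletions are limited by region?

Each question is an instance of

$$\max_{A\in\mathcal I}\ \ \min_{B\subseteq A,\ B\in\mathcal I'}\ f(A\setminus B),\tag{1}$$

where $(V,\mathcal I)$ and $(V,\mathcal I')$ are matroids, of ranks $\alpha$ and $\beta$, and $f$ is monotone submodular.

Tzoumas, Jadbabaie, and Pappas [1] introduced this two-matroid formulation. They require $\mathcal I'$ to be uniform, or to be a partition matroid with the same blocks as $\mathcal I$. Their algorithm selects individually valuable elements as bait and completes the selection greedily. For submodular $f$ with curvature $\kappa_f$, their analysis gives the ratio

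$$\frac{1}{1+\kappa_f}\max\Big\{1-\kappa_f,\ \frac1{1+\beta},\ \frac1{\alpha-\beta}\Big\}.\tag{2}$$

Corah [2] improves the curvature-dependent part by selecting every element as bait. Recent multi-robot work still relies on the last two terms of (2) [3]. Coverage objectives often have $\kappa_f=1$, and then (2) tends to zero as the system grows, even with one removal per block. Section V shows that these algorithms do suffer this loss.

More is known when both matroids are uniform, a case introduced by Krause et al. [4]. Orlin, Schulz, and Udwani [5] obtain $1-1/e-\varepsilon$ for constant $\beta$, and a constant ratio for $\beta=o(\sqrt\alpha)$. Bogunovic et al. [6] extend the latter to much larger $\beta$. For general constraints and a uniform attacker, [5] gives a reduction that loses a factor $1+\beta$. None of these results covers an attacker with a separate budget in each block. Deletion-robust summarization [7] is a different problem, in which the solution is chosen after the deletions.

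This paper asks: *if the attacker's matroid is arbitrary, which of its parameters governs the approximability of* (1)? To our knowledge, this question has not been studied.

**Contributions.** Let $\ell$ bound the size of the circuits of $\mathcal I'$, that is, of the minimal sets that the attacker cannot remove entirely. Define

$$\gamma_\ell\triangleq\frac{1-e^{-\ell}}{\ell}.$$

- (*Any matroid constraint*) We obtain the ratio $1/((1+\kappa_f)\ell)$ for every pair of matroids. For partition attackers, the running time is polynomial even when $\ell$ is part of the input.
- (*Cardinality constraint*) We come arbitrarily close to $\gamma_\ell$ against every matroid attacker, in polynomial time for fixed $\ell$.
- (*Optimality*) We show that exceeding $\gamma_\ell$ requires exponentially many evaluations of $f$. The same holds for exceeding $2/(\ell+1)$ in the common-partition setting of [1].

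**Organization of the rest of the paper.** Section II states the problem, Section III gives the algorithms, and Section IV gives their guarantees and the lower bounds. Section V works through an example, and Section VI concludes. The proofs are in the appendices.

**Notation.** We write $n=|V|$ and $f(v)=f(\{v\})$. For $u\in\mathbb R^V$ and $S\subseteq V$, we write $u(S)=\sum_{v\in S}u(v)$. The indicator vector of $S$ is $\mathbf 1_S$.

## II. Resilient Maximization against Matroid Attackers

**Definition 1 (Polymatroid function and curvature).** A function $g:2^V\to\mathbb R$ is a *polymatroid function* if it is non-decreasing and submodular, and $g(\emptyset)=0$. Its *curvature* [8] is the least $\kappa_g\in[0,1]$ such that $g(V)-g(V\setminus\{v\})\ge(1-\kappa_g)g(v)$ for all $v$.

**Definition 2 (Circuit and circumference).** A *circuit* of a matroid is a minimal dependent set. The *circumference* is the size of a largest circuit, or $0$ if there is none.

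Unless stated otherwise, circuits are those of the attacker's matroid. Every selected circuit keeps at least one element after any attack.

**Uniform attackers.** An attacker who removes any $\beta<n$ elements has circumference $\beta+1$.

**Partition attackers.** An attacker who removes up to $\beta_i<|V_i|$ elements from each block $V_i$ has rank $\sum_i\beta_i$. The circuits are the $(\beta_i+1)$-subsets of the blocks $V_i$, so the circumference is only $1+\max_i\beta_i$.

**Other attackers.** A matroid of small circumference need not split into pieces of small rank. For example, the cycle matroid of the graph $K_{2,m}$, $m\geq2$, is connected and has rank $m+1$, but its circumference is $4$.

**Definition 3 (Resilient value).** For a polymatroid function $g$ and a set $X\subseteq V$, let

$$R_g(X)\triangleq\min_{B\in\mathcal I'}g(X\setminus B).$$

For a circuit $C$, this gives $R_g(C)=\min_{v\in C}g(v)$.

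**Problem 1.** The inputs, all given by oracles, are:

- a matroid $(V,\mathcal I)$ of rank $\alpha$;
- a matroid $(V,\mathcal I')$ whose circumference is at most a given integer $\ell\ge1$;
- a polymatroid function $f$.

Find $A\in\mathcal I$ that maximizes $R_f(A)$. We denote the optimal value by $f^\star$.

No relation between the two matroids is assumed. For $\ell=1$, each element is either immune to attack or freely removable, and Problem 1 is ordinary submodular maximization over the immune elements.

For $\ell\ge2$, evaluating $R_f(A)$ is itself a submodular hitting-set problem, since the survivors must meet every circuit in $A$. That minimization problem has $\ell$-approximation algorithms [9], [10]. Our algorithms must also choose $A$.

## III. Algorithms for Problem 1

### A. Intuition behind the algorithms

A greedy method needs to discount the value that earlier selections already provide. Conditioning $f$ on all selected elements discounts too much, because a valuable element may be removed. Ignoring the bait discounts too little, because the attacker may spare baits that all duplicate one another.

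We therefore condition on a *limited amount* $u(v)$ of each selected element $v$, which we call its charge.

**Definition 4 (Residual function).** For $u\in\mathbb R^V_{\ge0}$, let

$$\rho(u)\triangleq\min_{T\subseteq V}\big[f(T)+u(V\setminus T)\big],\qquad f_u(S)\triangleq\min_{T\supseteq S}\big[f(T)+u(V\setminus T)\big]-\rho(u).$$

Here $\rho$ is Edmonds' rank of a vector in a polymatroid [11]. Zero charges give $f_0=f$, and sufficiently large charges on a set give ordinary conditioning on that set. Each value $f_u(S)$ can be computed in polynomial time by submodular minimization [12].

Both algorithms repeatedly select a small set $X$ and charge its elements. The charge is large enough that the values $R_{f_u}(X)$ add up, whatever the attacker does. It is also small enough that the total charge is at most $\ell$ times the sum of these values. Charging all elements of a circuit equally resembles the covering algorithms of [9], [10], and greedy steps with several elements also appear in [5].

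### B. Description of the algorithms

**Algorithm 1 (any matroid constraint).**

1. Set $A\leftarrow\emptyset$ and $u\leftarrow0$.
2. Among the circuits $C$ with $A\cup C\in\mathcal I$, choose one that maximizes $\delta=\min_{v\in C}f_u(v)$. If there is no such circuit, or if $\delta=0$, return $A$.
3. Set $A\leftarrow A\cup C$ and $u\leftarrow u+\delta\mathbf 1_C$. Go to step 2.

The circuit in step 2 may overlap $A$, or lie inside it.

Single circuits do not suffice for our proof of the optimal ratio, because overlapping circuits can secure more value per selected element. The second algorithm considers all sets up to a fixed size.

**Algorithm 2 (constraint $|A|\le\alpha$, accuracy $0<\varepsilon\le1/2$).**

1. Set $s\leftarrow\ell\lceil\ell^3/\varepsilon\rceil$. If $\alpha\le s/\varepsilon$, return an optimal solution found by enumeration.
2. Set $A\leftarrow\emptyset$, $u\leftarrow0$, and $k\leftarrow0$.
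3. While $k\le\alpha-s$:
   - choose $X\subseteq V$ with $1\le|X|\le s$ that maximizes $R_{f_u}(X)/|X|$;
   - let $\theta$ be the maximum of $\min_{v\in C}f_u(v)$ over the circuits $C\subseteq X$, or $0$ if there is none;
   - set $A\leftarrow A\cup X$, $\ u\leftarrow u+\theta\mathbf 1_X$, and $k\leftarrow k+|X|$.
4. Return $A$.

## IV. Performance Guarantees and Their Optimality

### A. Performance of the algorithms

**Theorem 1 (Any matroid constraint).** Algorithm 1 has the following properties.

1. *(Approximation performance)* It returns $A\in\mathcal I$ with
$$R_f(A)\ \ge\ \frac{f^\star}{(1+\kappa_f)\,\ell}\ \ge\ \frac{f^\star}{2\ell}.$$
2. *(Running time)* It selects at most $\alpha$ circuits and runs in time $n^{\ell+O(1)}$. If $\mathcal I'$ is a partition matroid with given blocks, it runs in time $n^{O(1)}$ for all $\ell$.

**Theorem 2 (Cardinality constraint).** If $\mathcal I$ is uniform, Algorithm 2 runs in time $n^{O(\ell^4/\varepsilon^2)}$ and returns $A\in\mathcal I$ with

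$$R_f(A)\ \ge\ (\gamma_\ell-2\varepsilon)f^\star.$$

### B. Limits for all algorithms

**Theorem 3 (Lower bounds).** Fix $\ell\ge2$ and $\varepsilon>0$. There is $c>0$ such that the following holds for infinitely many $n$. Every randomized algorithm that evaluates $f$ at most $e^{cn}$ times has

$$\mathbb E[R_f(A)]\le(\lambda+\varepsilon)f^\star$$

on some $n$-element instance with $f^\star>0$. This holds in each of two settings:

1. $\lambda=\gamma_\ell$, where $\mathcal I$ is uniform and $\mathcal I'$ is a partition matroid with blocks of size $\ell$ and capacities $\ell-1$;
2. $\lambda=2/(\ell+1)$, where $\mathcal I$ and $\mathcal I'$ are partition matroids with the same blocks, and with capacities $\ell$ and $\ell-1$, respectively.

**Corollary 1 (Classification of attackers).** Let $\mathcal M$ be a class of matroids closed under isomorphism, restriction, and direct sums. Let $\ell\ge2$ be the supremum of their circumferences. Consider (1) with a cardinality constraint and an attacker from $\mathcal M$.

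- If $\ell$ is finite, the supremum of the ratios achievable in polynomial time is exactly $\gamma_\ell$.
- If $\ell$ is infinite, no positive constant ratio is achievable in polynomial time.

**Comparison with earlier guarantees.** Every matroid of rank $\beta$ has circumference at most $1+\beta$. Theorem 1 thus replaces $1+\beta$ in (2) by the circumference, and it removes the restrictions on $\mathcal I'$. In the common-partition setting of [1], with at most $b\geq1$ removals per block, the best ratio lies between $1/(2b+2)$ and $2/(b+2)$. With one removal per block, the guarantee is $1/4$ at every system size.

**Values of the threshold.** The value $\gamma_1=1-1/e$ is the classical threshold without attacks [13]. Under a cardinality budget, one removal per block lowers it to $\gamma_2\approx0.432$, and two lower it to $\gamma_3\approx0.317$.

**Scope.** The threshold is a worst case over attackers and objectives. A particular attacker can be easier: uniform matroids are not closed under direct sums, and [5], [6] do better against them. For the attackers treated in [1], [2], their bounds can also be stronger when the curvature is small.

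**Running time.** With an independence oracle, the exponent of $n$ must grow with $\ell$. For $\ell\ge3$, take the uniform matroid of rank $\ell-1$ and declare one hidden $(\ell-1)$-set dependent. With $f(S)=|S|$ and $\alpha=\ell-1$, only that set has positive resilient value. Finding it with constant probability takes $\Omega\big(\binom n{\ell-1}\big)$ independence tests.

## V. An Example in Sensor Coverage

Consider $m\ge3$ sites, where site $i$ has sensors $p_i,q_i,q_i'$. Every $p_i$ observes one common target of weight $2$. Both $q_i$ and $q_i'$ observe a target of weight $1$ that is private to site $i$. Let $f$ be the total weight observed. At each site, the designer selects at most two sensors and the attacker removes at most one.

**Optimal selection.** Selecting every pair $\{q_i,q_i'\}$ secures value $m$. No selection does better, since the attacker can remove every $p_i$.

**Bait-based selection.** The algorithm of [1] takes all the $p_i$ as bait and adds one private sensor per site. Selecting purely by singleton value gives the same result. The attacker removes the private sensors and leaves value $2$, so the ratio is $2/m$.

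**Algorithm 1.** While some site $i$ is untouched, the circuit $\{q_i,q_i'\}$ is available with $\delta=1$. The selected values of $\delta$ therefore sum to at least $m$, and the output is optimal by Lemma 2. Ties may lead the algorithm to select two of the $p_i$. Their charges then exhaust the common target, and every $p_i$ has residual value zero.

## VI. Concluding Remarks & Future Work

The approximability of resilient submodular maximization is governed by the size of the attacker's largest circuit. The optimal ratio is $(1-e^{-\ell})/\ell$ under a cardinality constraint, and it is within a factor two of this value under arbitrary matroid constraints.

We have not determined the exact constant for arbitrary matroid constraints or for the common-partition setting. Algorithm 2 identifies the threshold but is too slow for practice, so a faster algorithm with the same ratio would be useful. The optimal joint dependence on $\ell$ and curvature also remains open.

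## Appendix A. Notation

Let $A^\star$ be an optimal solution to Problem 1, and let $r$ be the rank function of the attacker's matroid. Bases and spans refer to that matroid. The *nullity* of $X$ is $|X|-r(X)$. Deleting an element that lies in a circuit of $X$ lowers the nullity by one.

## Appendix B. Preliminary Lemmas

The first lemma collects standard properties of polymatroid convolution.

**Lemma 1.** Let $u,w\in\mathbb R^V_{\ge0}$.

- (a) $f_u$ is a polymatroid function, and $f(S)\le u(V)+f_u(S)$ for all $S$.
- (b) If $u\le w$, then $f_u(S)\ge f_w(S)$ for all $S$.
- (c) $\rho(u+w)-\rho(u)=\min_T[f_u(T)+w(V\setminus T)]$.
- (d) If $0\le\delta\le f_u(v)$, then $f_{u+\delta\mathbf 1_{\{v\}}}(v)=f_u(v)-\delta$.

*Proof of Lemma 1.* Write $\phi_u(T)=f(T)+u(V\setminus T)$, which is submodular in $T$.

(a) Normalization and monotonicity are immediate. Let $T$ and $T'$ minimize $\phi_u$ over the supersets of $S$ and of $S'$, respectively. Then $T\cup T'\supseteq S\cup S'$ and $T\cap T'\supseteq S\cap S'$, so submodularity of $\phi_u$ gives that of $f_u$. Finally, $f(S)\le\rho(u)+f_u(S)$ by monotonicity of $f$, and $\rho(u)\le\phi_u(\emptyset)=u(V)$.

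(b) Let $T$ minimize $\phi_u$ over the supersets of $S$, and let $T'$ minimize $\phi_w$ over all sets. By submodularity of $f$,

$$\phi_w(T\cup T')+\phi_u(T\cap T')\le\phi_u(T)+\phi_w(T')-(w-u)(T\setminus T').$$

The left side is at least $\rho(w)+f_w(S)+\rho(u)$. The right side is at most $\rho(u)+f_u(S)+\rho(w)$.

(c) We have

$$\rho(u)+\min_T[f_u(T)+w(V\setminus T)]=\min_{T\subseteq T'}[\phi_u(T')+w(V\setminus T)].$$

For fixed $T'$, the choice $T=T'$ is best. Hence the minimum equals $\rho(u+w)$.

(d) The added charge does not change $\phi_u(T)$ when $v\in T$. By (c), it raises $\rho$ by $\min\{f_u(v),\delta\}=\delta$. ∎

The next lemma shows that residual resilient values add up, even when the selected sets overlap.

**Lemma 2.** Let $u_0=0$, and let $u_j=u_{j-1}+\theta_j\mathbf 1_{X_j}$ with $\theta_j\ge0$ for $j=1,\dots,q$. Suppose that every circuit in $X_j$ contains an element $v$ with $f_{u_{j-1}}(v)\le\theta_j$. Then

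$$R_f(X_1\cup\dots\cup X_q)\ \ge\ \sum_{j=1}^qR_{f_{u_{j-1}}}(X_j).$$

*Proof of Lemma 2.* Fix $B\in\mathcal I'$ and an index $j$, and put $g=f_{u_{j-1}}$. We claim that every $T\subseteq V$ satisfies

$$g(T)+\theta_j\,|X_j\setminus(B\cup T)|\ \ge\ R_g(X_j).\tag{3}$$

Since $B$ is independent, the nullity of $X_j\setminus T$ is at most $|X_j\setminus(B\cup T)|$. Starting from $X_j\setminus T$, repeatedly pick a remaining circuit and delete an element $v$ of it with $g(v)\le\theta_j$, until no circuit remains.

The deleted set $D$ satisfies $|D|\le|X_j\setminus(B\cup T)|$, and $X_j\setminus(T\cup D)$ is a feasible attack. Hence $R_g(X_j)\le g(T\cup D)\le g(T)+\theta_j|D|$, which proves (3).

Now define $w_j=\sum_{i\le j}\theta_i\mathbf 1_{X_i\setminus B}$, so that $w_j\le u_j$. Lemma 1(c), Lemma 1(b), and (3) give

$$\rho(w_j)-\rho(w_{j-1})=\min_T\big[f_{w_{j-1}}(T)+\theta_j|X_j\setminus(B\cup T)|\big]\ \ge\ R_{f_{u_{j-1}}}(X_j).$$

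Sum over $j$, using $\rho(0)=0$. The vector $w_q$ vanishes outside $S=(\bigcup_jX_j)\setminus B$, so $\rho(w_q)\le f(S)$. Since $B$ was arbitrary, the lemma follows. ∎

To analyze Algorithm 2, we cut a matroid of small circumference into small pieces whose ranks nearly add up. We use the following published result, which also underlies the connection between circumference and contraction depth [15].

**Lemma 3 (Seymour; see [14]).** If $C$ is a largest circuit of a connected matroid $M$, then every circuit of the contraction $M/C$ has fewer than $|C|$ elements.

**Lemma 4.** Let $M$ be a matroid on $E$ with circumference at most $\ell$, and let $L\ge\ell$ be an integer. Then $E$ has a partition into sets $Y_1,\dots,Y_p$ of size at most $L$ such that

$$\sum_{j=1}^pr_M(Y_j)-r_M(E)\ \le\ \frac{\ell(\ell-1)|E|}{L}.$$

*Proof of Lemma 4.* We use induction on $\ell$. For $\ell=1$, the rank function is additive, and singletons suffice.

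Let $\ell\ge2$. Both sides add over connected components, so we may assume that $M$ is connected. If $|E|\le L$, use one part. Otherwise, let $C$ be a largest circuit. By Lemma 3 and induction, $E\setminus C$ has a partition $\mathcal Q$ into sets of size at most $L$ with

$$\sum_{Z\in\mathcal Q}r_{M/C}(Z)\le r_M(E)-r_M(C)+\frac{(\ell-1)(\ell-2)|E|}L.$$

Add $C$ as a further part, and merge two parts whenever their union has size at most $L$. This ends with $p\ge2$ parts, any two of which have total size greater than $L$. Averaging over pairs gives $p<2|E|/L$. Each final part $Y$ satisfies

$$r_M(Y)\le r_M(C)+r_{M/C}(Y\setminus C)\le r_M(C)+\sum_{Z\in\mathcal Q,\ Z\subseteq Y}r_{M/C}(Z).$$

Sum over the parts and use $r_M(C)\le\ell-1$. The excess over $r_M(E)$ is at most

$$(p-1)(\ell-1)+\frac{(\ell-1)(\ell-2)|E|}L\le\frac{\ell(\ell-1)|E|}L.\qquad∎$$

**Lemma 5.** Let $g$ be a polymatroid function, let $O\subseteq V$ be non-empty, and let $L\ge\ell$ be an integer. There is $X\subseteq O$ with $1\le|X|\le\ell L$ and

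$$\frac{R_g(X)}{|X|}\ \ge\ \frac{R_g(O)}{(1+\ell^3/L)\,|O|}.$$

*Proof of Lemma 5.* Apply Lemma 4 to the attacker's matroid restricted to $O$, obtaining non-empty parts $Y_1,\dots,Y_p$. Put

$$O_j=Y_1\cup\dots\cup Y_j,\qquad t_j=r(O_{j-1})+r(Y_j)-r(O_j).$$

Then $0\le t_j\le L$ and $\sum_jt_j\le\ell(\ell-1)|O|/L$.

We build an attack on $O$ out of optimal attacks on small sets. Start with $B_0=\emptyset$. Given a basis $B_{j-1}$ of $O_{j-1}$, let $W=B_{j-1}\cup Y_j$, which spans $O_j$.

*Choice of a small set.* Extend a basis of $Y_j$ to a basis $Q$ of $W$. Exactly $t_j$ elements of $B_{j-1}$ lie outside $Q$. Let $X_j$ be the union of $Y_j$ and the fundamental circuits of these $t_j$ elements with respect to $Q$. Each of these circuits meets $Y_j$, because $B_{j-1}$ is independent. Therefore

$$|X_j|\le|Y_j|+(\ell-1)t_j\le\ell L.\tag{4}$$

By construction, $Q\cap X_j$ spans $X_j$, and $W\setminus X_j\subseteq Q$. Hence $r(W)=r(X_j)+|W\setminus X_j|$.

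*Update of the attack.* Since $g$ is monotone, some basis $K_j$ of $X_j$ satisfies $g(X_j\setminus K_j)=R_g(X_j)$. Set $B_j=K_j\cup(W\setminus X_j)$. This set spans $W$ and has $r(W)$ elements, so it is a basis of $O_j$. Moreover,

$$O_j\setminus B_j=(O_{j-1}\setminus B_{j-1})\cup(X_j\setminus K_j).$$

*Conclusion.* Subadditivity of $g$ gives

$$R_g(O)\le g(O\setminus B_p)\le\sum_jR_g(X_j).$$

By (4), $\sum_j|X_j|\le(1+\ell^3/L)|O|$. One of the sets $X_j$ therefore has the claimed ratio. ∎

## Appendix C. Proof of Theorem 1

Let $C_j$ and $\delta_j$ be the circuit and value selected in iteration $j$, and let $u_j$ be the charges after that iteration. Lemma 1(b) and (d) give

$$f_{u_j}(v)\le f_{u_{j-1}}(v)-\delta_j\qquad\text{for all }v\in C_j.\tag{5}$$

Thus each iteration turns the residual value of some element of $A$ from positive to zero, where it stays. The algorithm therefore stops after $q\le\alpha$ selections.

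### A. Approximation performance

Feasibility is maintained by step 2. Put $u=u_q$, $g=f_u$, and $\Delta=\sum_j\delta_j$. Lemma 2, the bound $|C_j|\le\ell$, and (5) give, respectively,

$$R_f(A)\ge\Delta,\qquad u(V)\le\ell\Delta,\qquad u(v)\le f(v)\ \text{ for all }v.\tag{6}$$

It remains to find an attack on $A^\star$ that leaves value at most $(1+\kappa_f)u(V)$.

*Step 1: the valuable part of $A^\star$ has small nullity.* The sequence $\delta_j$ is non-increasing, since residual values decrease and the family of available circuits shrinks. For $t\ge0$, define

$$A_t=\bigcup_{j:\ \delta_j>t}C_j,\qquad O_t=\{v\in A^\star:g(v)>t\}.$$

No circuit $C\subseteq O_t$ satisfies $A_t\cup C\in\mathcal I$. Indeed, by Lemma 1(b), such a circuit would have had value greater than $t$ once all selections with $\delta_j>t$ had been made. The algorithm would then have made one more such selection.

In the designer's matroid, extend $A_t$ to a maximal independent subset $J$ of $A_t\cup A^\star$. Since $|J|\ge|A^\star|$, we have $|A^\star\setminus J|\le|A_t\setminus A^\star|$. By the previous paragraph, $O_t\cap J$ contains no circuit of the attacker's matroid. Hence

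$$|O_t|-r(O_t)\le|O_t\setminus J|\le|A_t\setminus A^\star|.\tag{7}$$

*Step 2: an attack on $A^\star$.* Construct $B\in\mathcal I'$ greedily, scanning $A^\star$ in non-increasing order of $g(v)$. Then $|B\cap O_t|=r(O_t)$ for all $t$. For $S=A^\star\setminus B$, inequality (7) gives

$$g(S)\le\sum_{v\in S}g(v)=\int_0^\infty|O_t\setminus B|\,dt\le\int_0^\infty|A_t\setminus A^\star|\,dt\le u(V\setminus A^\star).\tag{8}$$

The last inequality holds because $v\in A_t$ implies $u(v)>t$.

*Step 3: return to $f$.* Let $T\supseteq S$ attain the minimum that defines $f_u(S)$. Since $\rho(u)\le u(V)$, we have $f(T)\le g(S)+u(T)$. Submodularity, Definition 1, and (6) give $f(T)\ge f(S)+(1-\kappa_f)u(T\setminus S)$. Combining these with (8) and $S\subseteq A^\star$,

$$f^\star\le f(S)\le u(V\setminus A^\star)+u(S)+\kappa_f\,u(T\setminus S)\le(1+\kappa_f)u(V).$$

By (6), the right side is at most $(1+\kappa_f)\,\ell\,R_f(A)$. ∎

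### B. Running time

Each execution of step 2 needs $n+1$ submodular minimizations to obtain the values $f_u(v)$. A best circuit can then be found by enumerating the sets of size at most $\ell$.

For a partition attacker, enumeration is unnecessary. The sets $C\subseteq V_i$ with $A\cup C\in\mathcal I$ form a matroid on $V_i$. Run the greedy algorithm in this matroid with weights $f_u(v)$, and stop at $\beta_i+1$ elements. This finds a feasible circuit in $V_i$ with the largest minimum weight, whenever one exists. Taking the best block completes the step in polynomial time. ∎

## Appendix D. Proof of Theorem 2

Step 1 takes time $n^{O(s/\varepsilon)}$. The loop has at most $\alpha\le n$ iterations, each taking time $n^{O(s)}$. This gives the stated running time. The output is feasible because $|A|\le k\le\alpha$.

For the guarantee, assume $\alpha>s/\varepsilon$ and $f^\star>0$. Let $X_j$, $\theta_j$, and $u_j$ be the set, the charge, and the resulting charge vector in iteration $j=1,\dots,q$. Put

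$$\delta_j=R_{f_{u_{j-1}}}(X_j),\qquad\Delta_j=\delta_1+\dots+\delta_j.$$

The definition of $\theta_j$ meets the hypothesis of Lemma 2, so $R_f(A)\ge\Delta_q$.

*Step 1: the total charge is small.* If $\theta_j>0$, some circuit $C\subseteq X_j$ has $R_{f_{u_{j-1}}}(C)=\theta_j$. This circuit was itself a candidate for $X_j$, so

$$\frac{\delta_j}{|X_j|}\ge\frac{\theta_j}{|C|}\ge\frac{\theta_j}\ell.$$

Thus $\theta_j|X_j|\le\ell\delta_j$ in every iteration, and $u_j(V)\le\ell\Delta_j$.

*Step 2: every iteration makes progress.* Applying Lemma 1(a) to each set $A^\star\setminus B$ gives

$$R_{f_{u_{j-1}}}(A^\star)\ge f^\star-u_{j-1}(V)\ge f^\star-\ell\Delta_{j-1}.$$

Lemma 5, with $O=A^\star$ and $L=\lceil\ell^3/\varepsilon\rceil$, then yields

$$\delta_j\ge\frac{|X_j|}{(1+\varepsilon)\alpha}\,\big(f^\star-\ell\Delta_{j-1}\big).\tag{9}$$

*Step 3: the recursion.* We finish as in the standard analysis of the density greedy algorithm [16]. If $\ell\Delta_j\ge f^\star$ for some $j$, then $\Delta_q\ge f^\star/\ell\ge\gamma_\ell f^\star$. Otherwise, (9) gives

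$$f^\star-\ell\Delta_j\le\big(f^\star-\ell\Delta_{j-1}\big)\exp\Big(-\frac{\ell|X_j|}{(1+\varepsilon)\alpha}\Big)\qquad\text{for all }j.$$

At termination, $\sum_j|X_j|>\alpha-s\ge(1-\varepsilon)\alpha$. Since $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon\ge0$,

$$f^\star-\ell\Delta_q\le e^{-\ell(1-2\varepsilon)}f^\star\le(e^{-\ell}+2\varepsilon\ell)f^\star.$$

Rearranging gives $\Delta_q\ge(\gamma_\ell-2\varepsilon)f^\star$. ∎

## Appendix E. Proofs of Theorem 3 and Corollary 1

We hide random sets from the value oracle, following the method of [13], [17], [18]. In part 1, one function hides both a good selection and a damaging attack.

Fix the two matroids. Let $f$ be a random polymatroid function with values in $[0,1]$, and let $\bar f$ be a fixed polymatroid function. Suppose that every fixed $S\subseteq V$ and every fixed $A\in\mathcal I$ satisfy

$$\Pr[f(S)\ne\bar f(S)]\le\pi,\qquad\Pr[R_f(A)>\mu]\le\pi.\tag{10}$$

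Fix the random bits of an algorithm that makes at most $Q$ queries, and run it on $\bar f$. This fixes its queries and its output. With probability at least $1-(Q+1)\pi$, the run on $f$ is identical and the output has resilient value at most $\mu$. By averaging, on some realization of $f$ the algorithm's expected resilient value is at most $\mu+(Q+1)\pi$.

For each fixed $\eta\in(0,1)$ and each large integer $m$, we construct instances with

$$n=\Theta(m),\qquad f^\star\ge1-\eta,\qquad\mu=\lambda+2\eta,\qquad\pi=e^{-\Omega(m)}.$$

The implicit constants depend only on $\ell$ and $\eta$. Taking first $\eta$ and then $c$ small enough proves Theorem 3.

### A. Proof of part 1

Put $p=1/\ell$, $\tau=\lceil\ln(1/\eta)\rceil$, and $N=\lceil2\tau/\eta\rceil$. The ground set has $m$ groups, each consisting of $N$ blocks of $\ell$ elements. The designer selects at most $\alpha=\ell m$ elements. The attacker removes at most $\ell-1$ elements per block.

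In each group, choose one uniformly random block and call it and its elements *good*. In every other block, choose one uniformly random element and call it *marked*. All choices are independent. For a set $S$, let $x$, $y$, and $z$ be its numbers of marked, good, and remaining elements, each divided by $m$.

*The objective.* For $x,z\ge0$, define

$$a=\max\Big\{x+z,\frac{x-\eta}p\Big\},\qquad b=\min\Big\{x+z,\frac{z+\eta}{1-p}\Big\},\qquad H(x,z)=pe^{-a}+(1-p)e^{-b}.$$

If $x\le p(x+z)+\eta$, then $a=b=x+z$. Otherwise, both $a$ and $b$ equal their second expressions. In both regions,

$$\partial_xH=-e^{-a},\qquad\partial_zH=-e^{-b}.$$

The functions $a$ and $b$ are continuous and non-decreasing, with $a\ge b\ge0$. In particular, $0<H\le e^{-b}\le1$.

Let $\psi(y)=\max\{0,\min\{1,1+\eta-y\}\}$, and define

$$F(x,y,z)=1-\psi(y)\,H\big(x,\ z+\min\{y,\eta\}\big),\qquad f(S)=\min\{F(x,y,z),\ 1-e^{-\tau}\}.$$

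*The objective is a polymatroid function.* The function $F$ is continuous, and $F(0,0,0)=0$. Evaluate $a$, $b$, and $H$ at $(x,z+\min\{y,\eta\})$. The right partial derivatives of $F$ are

$$\partial_xF=\psi(y)e^{-a},\qquad\partial_zF=\psi(y)e^{-b},\qquad\partial_yF=\begin{cases}e^{-b},&y<\eta,\\ H,&\eta\le y<1+\eta,\\0,&y\ge1+\eta.\end{cases}$$

Each is non-negative and non-increasing in all three variables. For $\partial_yF$ at $y=\eta$, this uses $H\le e^{-b}$. Hence $F$ induces a polymatroid function, and truncation at a positive constant preserves this property.

*Queries reveal nothing.* Write $\sigma=|S|/m$, and let $\bar f(S)=1-e^{-\min\{\sigma,\tau\}}$.

For a fixed $S$ with $\sigma\le\tau$, we have $\mathbb E[x]\le p\sigma$ and $\mathbb E[y]=\sigma/N\le\eta/2$. Both $mx$ and $my$ are sums of $m$ independent variables in $[0,N\ell]$, one per group. By Hoeffding's inequality, $x\le p\sigma+\eta$ and $y\le\eta$ except with probability $e^{-\Omega(m)}$. In that event $a=b=\sigma$ and $\psi(y)=1$, so $f(S)=\bar f(S)$.

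If $\sigma>\tau$, apply this argument to a fixed subset of $S$ of size $\tau m$. Monotonicity and the truncation then give $f(S)=1-e^{-\tau}=\bar f(S)$, with the same bound on the failure probability.

*The optimum is large.* The union of the good blocks is feasible. Every attack on it leaves $y\ge1$, and hence $\psi(y)\le\eta$. Since also $e^{-\tau}\le\eta$, we get $f^\star\ge1-\eta$.

*Every fixed selection is poor.* A fixed feasible $A$ contains at most $m$ complete blocks. The expected number of good blocks among them is at most $m/N\le\eta m/2$. By Hoeffding's inequality over the groups, this number is at most $\eta m$ except with probability $e^{-\Omega(m)}$.

In that event, let the attacker spare one element of each complete block, choosing the marked one if it exists, and remove everything else. This attack is feasible. The survivors have $x\le1$, $y\le\eta$, and $z=0$. At the point $(1,\eta)$, we have $a\le\ell$ and $b\le2\eta/(1-p)$. Therefore

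$$R_f(A)\le1-H(1,\eta)=p(1-e^{-a})+(1-p)(1-e^{-b})\le\gamma_\ell+2\eta.$$

This establishes (10). ∎

### B. Proof of part 2

Take $m$ blocks of size $\ell+1$. In each block, the designer selects at most $\ell$ elements and the attacker removes at most $\ell-1$. Mark one uniformly random element per block, independently, and put $p=1/(\ell+1)$.

For a set $S$, let $x$ and $z$ be its numbers of marked and unmarked elements, divided by $m$. Define the polymatroid functions

$$f(S)=\min\big\{1,\ z+\min\{x,p+\eta\}\big\},\qquad\bar f(S)=\min\{1,|S|/m\}.$$

For a fixed $S$ with $|S|\le m$, Hoeffding's inequality gives $x\le p+\eta$, and so $f(S)=\bar f(S)$, except with probability $e^{-\Omega(m)}$. For a larger $S$, apply this to a fixed subset of size $m$.

Selecting all unmarked elements leaves at least $m$ unmarked survivors after any attack. Hence $f^\star=1$.

Now fix a feasible $A$. In a block where $A$ has fewer than $\ell$ elements, the attacker removes all of them. In every other block the attacker spares one element, choosing the marked one if $A$ contains it.

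An unmarked element survives only where the single element omitted by $A$ is marked. This happens with probability at most $p$ per block, independently. Thus, except with probability $e^{-\Omega(m)}$, the survivors have $z\le p+\eta$, and $R_f(A)\le2p+2\eta$. This establishes (10). ∎

### C. Proof of Corollary 1

Suppose that a matroid in $\mathcal M$ has a circuit of size $k\ge2$. Its restriction to that circuit is a single block of size $k$ and capacity $k-1$. By closure under direct sums, $\mathcal M$ contains all the attackers used in Theorem 3, part 1, with parameter $k$. No ratio above $\gamma_k$ is therefore achievable in polynomial time.

If $\ell$ is finite, take $k=\ell$; Theorem 2 gives the matching guarantee. If $\ell$ is infinite, $k$ can be arbitrarily large, and $\gamma_k\to0$. ∎
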